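# Efficient Exact Learning of Read-Once Formulas from Random Counterexamples under Known Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

No polynomial-time algorithm exactly identifies read-once Boolean formulas using only proper equivalence queries when the counterexamples are chosen adversarially. We show that such an algorithm exists when the counterexamples are drawn at random from a known product distribution, for example the uniform distribution. It identifies every read-once formula over AND, OR and NOT in expected polynomial time. It uses no membership queries, and each of its hypotheses is a read-once formula. The expected number of queries is bounded by a polynomial in the number of variables that does not depend on the distribution. The main tool is a reconstruction theorem: given the moments of degree at most two of a read-once formula on $n$ variables, each to within $\tau$, one can efficiently find a read-once formula at distance $O(n^4\tau)$ from it, even if $\tau$ is exponentially small.

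**Keywords:** Proper Equivalence Query, Random Counterexample, Read-Once Formula, Polynomial-Time Exact Learning

## 1. Introduction

In exact learning with *equivalence queries*, a *learner* tries to discover a *target* function $f$ that a *teacher* has chosen from a known class. The learner proposes a hypothesis $h$. The teacher answers "yes" if $h$ and $f$ are the same function, and otherwise returns a *counterexample*, a point on which they differ. The queries are *proper* if every hypothesis belongs to the class.

Angluin and Dohrn (2017) considered a teacher who draws each counterexample from a known distribution, conditioned on the points where $h$ is wrong. They proved that an expected $\log_2|C|$ proper queries then suffice for every finite class $C$, whereas an adversarial teacher can force $|C|-1$. Their algorithm examines the whole class, so it takes exponential time on classes of formulas or automata. They raised the question of computational feasibility and noted that there are cryptographic obstacles to an efficient algorithm for all classes. Do random counterexamples make any of the classical intractable problems of exact learning solvable in polynomial time?

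We show that they do. A *read-once formula* is a formula over AND, OR and NOT in which no variable appears twice. Angluin, Hellerstein and Karpinski (1993) proved that this class is learnable in polynomial time with membership and proper equivalence queries together, and with neither kind alone. Our main result, Theorem 21, is that proper equivalence queries alone suffice, in expected polynomial time, if the counterexamples are drawn from a known product distribution of full support. The depth and shape of the target are unrestricted, and the variables may be arbitrarily biased.

To see why random counterexamples help, take the uniform distribution and the target $z\vee A$, where $A$ is a conjunction of $m$ variables. An ordinary random example satisfies $A$ with probability $2^{-m}$. But every counterexample to the hypothesis $z$ satisfies $A$, and a few of them reveal its variables.

To see the difficulty, let $B$ be a disjunction of $m$ further variables, and compare

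$$A\vee(z\wedge B)\qquad\text{and}\qquad(A\vee z)\wedge B .$$

A learner must place both $A$ and $B$ in its hypothesis to bring its error well below $2^{-m}$. Yet these two formulas differ only on a set of probability $2^{-2m}$. Thus the learner has to commit to a structure long before it can tell whether that structure is right. In a deep formula there are many such commitments, and their effects could multiply from level to level.

Our learner rebuilds its hypothesis in each round. If the current error is $\varepsilon$, then polynomially many counterexamples, together with a good guess for $\varepsilon$, determine the moments of $f$ of degree at most two to within $\tau=\varepsilon/\mathrm{poly}(n)$. From these we construct a read-once formula with error $O(n^4\tau)\le\varepsilon/2$. It is essential that this bound is *linear* in $\tau$. With a bound of the form $\mathrm{poly}(n)\,\tau^{0.99}$, the guaranteed progress would stop at inverse polynomial error.

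Section 2 reviews earlier work, and Section 3 gives definitions and two lower bounds. Section 4 shows that a tree that approximately fits the pairwise statistics of $f$ yields a good real-valued approximation of $f$. Section 5 proves the reconstruction theorem, Section 6 presents the learning algorithm, and Section 7 closes with open problems.

## 2. Related work

Equivalence queries are due to Angluin (1988). In the setting of Angluin and Dohrn (2017), Bhatia (2021) gave simpler algorithms whose time per query is polynomial in the sizes of the class and the domain. Chase, Freitag and Reyzin (2024) replaced $\log|C|$ by a constant times the Littlestone dimension, and Braverman et al. (2026) extended that bound to all symmetric teachers. Applied directly to read-once formulas, all of these algorithms take exponential time.

Bshouty, Jackson and Tamon (2002) had earlier studied counterexamples drawn from an arbitrary unknown distribution. Gavinsky and Owshanko (2004) showed that exact learning in that model is equivalent to exact learning with adversarial counterexamples. Bshouty and Gavinsky (2002) and Głuch and Urbanke (2021) used boosting to reach very small error with few random counterexamples. Their hypotheses are improper, and efficiency requires an efficient distribution-free PAC learner. For read-once formulas, such a learner would learn all formulas (Kearns et al., 1987) and so violate standard cryptographic assumptions (Kearns and Valiant, 1994). A different restriction on the teacher is known to help computationally: Ibarra and Jiang (1991) learn finite automata in polynomial time from least counterexamples.

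The closest algorithm to ours is that of Schapire (1994), who PAC-learns read-once formulas under product distributions, which need not be known. Like him, we use low-order statistics, set aside variables of small influence, and pass through real-valued read-once formulas. His running time is polynomial in $1/\varepsilon$, while exact identification under the uniform distribution calls for $\varepsilon<2^{-n}$. Goldman, Kearns and Schapire (1993) exactly identify certain read-once formulas of logarithmic depth from random examples drawn from specially chosen distributions.

Our reconstruction theorem is analogous to results on recovering threshold functions from their Chow parameters (De et al., 2014; Diakonikolas and Kane, 2019). Its proof adapts three familiar devices. We build a tree from the top down using connected components, as in Aho et al. (1981) and, for interval data, Farach, Kannan and Warnow (1995). We add the errors of commuting projections, as in hierarchical tensor approximation (Grasedyck, 2010). We also trim the lists of a dynamic program, as is usual in approximation schemes.

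## 3. Preliminaries

After fixing notation, we show that the main theorem needs both the counterexamples and, under a standard assumption, some restriction on the distribution.

### 3.1. Definitions and notation

There are $n\ge2$ Boolean variables $x_1,\dots,x_n$, and $x_S$ denotes those with indices in $S$. Except in Section 3.3, the distribution $\pi$ makes them independent, with rational means $p_i\in(0,1)$ known to the learner. *Polynomial time* means time polynomial in $n$ and the bit length of the numerical input, which includes the $p_i$. We write $\|Y\|=\mathbb E|Y|$ and $y_+=\max\{y,0\}$. For Boolean functions, $d(g,h)=\|g-h\|$ is the probability that they differ.

**Definition 1** *A **read-once formula** is a rooted binary tree with internal nodes labeled $\wedge$ or $\vee$ and leaves labeled by constants or literals, in which no variable occurs twice.*

Gates of larger fan-in and internal negations can be rewritten in this form. Constants can be eliminated unless the function is constant. There are $2^{O(n\log n)}$ read-once functions.

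**Definition 2** *An **equivalence query with a random counterexample** for hypothesis $h$ and target $f$ returns "yes" if $h\equiv f$. Otherwise it returns a fresh sample from $\pi$ conditioned on $h(x)\ne f(x)$.*

**Definition 3** *For a set $S$ of at most two indices, let $\varphi_S(x)=\prod_{i\in S}(x_i-p_i)$. The **moments** of $g$ are the numbers $a_S(g)=\mathbb E[g\varphi_S]$. The **moment distance** of $g$ and $h$ is*

$$\rho(g,h)=\max_{|S|\le2}|a_S(g)-a_S(h)|.$$

Since $|\varphi_S|\le1$, we have $\rho(g,h)\le d(g,h)$. The moments of a read-once formula can be computed exactly in polynomial time, by fixing $x_S$ in each possible way and evaluating probabilities from the leaves up. We write $a_\emptyset,a_i,a_{ij}$ for the moments of the target.

We use the inequality of Harris (1960): under a product distribution, any two coordinatewise nondecreasing functions have nonnegative covariance.

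### 3.2. Random examples are not enough

**Theorem 4** *Suppose that an algorithm sees at most $m$ labeled points, each obtained as a uniform random example or by a membership query. If it exactly identifies every read-once formula with probability at least $2/3$, then $m\ge2^n/3$.*

**Proof** Run the algorithm on the constant target $0$, and choose a point $z$ uniformly and independently. The algorithm sees $z$ with probability at most $m/2^n$. If it does not see $z$, it behaves in the same way on the conjunction that is true only at $z$. Hence it fails on some such conjunction with probability at least $2/3-m/2^n$. This must be at most $1/3$. ∎

### 3.3. A lower bound for dependent variables

The substitution argument of Kearns et al. (1987) shows that product distributions are unlikely to be replaceable by Markov chains. For $n=s^2$, divide the variables into $s$ blocks of length $s$. Under the distribution $\pi_s$, the first bit of each block is a fresh uniform bit, and each later bit copies its predecessor except with probability $2^{-s}$.

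**Theorem 5** *Suppose that read-once formulas are exactly learnable in expected polynomial time with random counterexamples from $\pi_s$, even with circuits as hypotheses. Then arbitrary AND/OR/NOT formulas on $s$ variables with at most $s$ leaves are learnable from uniform random examples in polynomial time, to error $1/s$ with probability $2/3$.*

**Proof** Let $F$ be such a formula. Replace the $j$th occurrence of its $i$th variable by bit $j$ of block $i$, obtaining a read-once formula $f$. Given a uniform labeled example of $F$, copy each bit $s$ times. The result is within total variation distance $s^22^{-s}$ of a labeled example of $f$ under $\pi_s$.

Suppose first that we have exact examples from $\pi_s$. Run the learner, treating its output as a final query. Answer a query $h$ with the first of $s^2$ fresh examples on which $h$ is wrong. If there is none, stop and output $h$. The counterexamples have the correct distribution, so with probability at least $9/10$ we stop before the learner has used ten times its expected time bound. The probability of outputting a hypothesis of error above $1/(2s)$ within that time is at most $\mathrm{poly}(s)e^{-s/2}$.

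Using the copied examples instead changes these probabilities, and the error of the output, by at most $\mathrm{poly}(s)2^{-s}$. ∎

Kharitonov (1993) showed that formulas cannot be learned in polynomial time under the uniform distribution if factoring Blum integers is hard.

## 4. Sketches

Fix a read-once target $f$. For a set $S$ of variables, define

$$\Phi_S=\mathbb E[f\mid x_S]-\mathbb Ef.$$

These functions have mean zero, and those belonging to disjoint sets are independent. The *weight* of variable $i$ is $w_i=2|a_i|$. We write $\partial_ig=g|_{x_i=1}-g|_{x_i=0}$, so that

$$a_i=p_i(1-p_i)\,\mathbb E[\partial_if],\qquad \Phi_{\{i\}}=\frac{a_i(x_i-p_i)}{p_i(1-p_i)}.$$

**Lemma 6** *If $i\notin S$, then $\|\Phi_{S\cup\{i\}}-\Phi_S\|=w_i$. Consequently, $\|\Phi_S-\Phi_{S'}\|\le\sum_{i\in S\setminus S'}w_i$ whenever $S'\subseteq S$.*

**Proof** The difference equals $(x_i-p_i)\,\mathbb E[\partial_if\mid x_S]$. Because $x_i$ occurs at most once in $f$, the function $\partial_if$ never changes sign. The norm is therefore $2p_i(1-p_i)|\mathbb E[\partial_if]|=w_i$. ∎

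For a real number $k$, define the operation

$$U\oplus_kV=U+V+kUV.$$

After centering, both kinds of gate are operations of this form. For the rest of this section, $f$ is nonconstant and is written without constants. Let $L_u$ be the set of variables below a node $u$ of $f$.

**Lemma 7** *For each internal node $u$ of $f$, with children $u_1$ and $u_2$, there is a number $\kappa_u$ such that for all $A\subseteq L_{u_1}$ and $B\subseteq L_{u_2}$,*

$$\Phi_{A\cup B}=\Phi_A\oplus_{\kappa_u}\Phi_B,\qquad\|1+\kappa_u\Phi_A\|=\|1+\kappa_u\Phi_B\|=1.$$

*In particular, $|\kappa_u|\,\|\Phi_A\|\le2$ and $|\kappa_u|\,\|\Phi_B\|\le2$.*

**Proof** Let $f_u$ be the subformula at $u$, and let $q_u=\mathbb Ef_u\in(0,1)$. Let $I_u>0$ be the probability that changing the value at $u$ changes the output. Then $\Phi_{L_u}=I_u(f_u-q_u)$.

If $u$ is an AND node, then $I_{u_1}=I_uq_{u_2}$, and symmetrically for $u_2$. Set $\kappa_u=1/(I_uq_u)$. For each $y\in\{u,u_1,u_2\}$ this gives $1+\kappa_u\Phi_{L_y}=f_y/q_y$.

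If $u$ is an OR node, then $I_{u_1}=I_u(1-q_{u_2})$, and symmetrically for $u_2$. Set $\kappa_u=-1/(I_u(1-q_u))$. This gives $1+\kappa_u\Phi_{L_y}=(1-f_y)/(1-q_y)$.

In both cases,

$$1+\kappa_u\Phi_{L_u}=(1+\kappa_u\Phi_{L_{u_1}})(1+\kappa_u\Phi_{L_{u_2}}),$$

and the two factors are independent, nonnegative and of mean one. Taking conditional expectations given $x_{A\cup B}$ preserves these properties and proves the lemma. ∎

Write $\kappa_{ij}=\kappa_u$, where $u$ is the least common ancestor of variables $i$ and $j$ in $f$. The lemma with $A=\{i\}$ and $B=\{j\}$ gives

$$a_{ij}=\kappa_{ij}a_ia_j,\qquad|\kappa_{ij}a_i|\le1,\qquad|\kappa_{ij}a_j|\le1.\tag{1}$$

Thus moments known to within $\tau$ determine $\kappa_{ij}$ only to within about $\tau/(w_iw_j)$. This may reveal neither the tree of $f$ nor its gates. Our central object is any labeled tree that fits the numbers $\kappa_{ij}$ to this accuracy.

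**Definition 8** *Let $\zeta>0$ and $\theta=50n^2\zeta$. A **$\zeta$-sketch** of $f$ consists of a nonempty set $H$ of variables, a rooted binary tree $T$ with leaf set $H$, a number $k_v$ for each internal node $v$ of $T$, and numbers $\tilde a_\emptyset$ and $\tilde a_i$ for $i\in H$, such that:*

1. *$w_i\ge\theta$ for $i\in H$, and $w_i\le3\theta$ for $i\notin H$;*
2. *$|\kappa_{ij}-k_v|\,w_iw_j\le\zeta$ whenever $v$ is the least common ancestor in $T$ of distinct $i,j\in H$;*
3. *$|\tilde a_\emptyset-a_\emptyset|\le\zeta$, and $|\tilde a_i-a_i|\le\zeta$ for $i\in H$.*

Fix a $\zeta$-sketch, and let $S_v$ be the set of leaves below a node $v$ of $T$. We will show that $f$ approximately decomposes along $T$. The following estimate controls the propagation of errors.

**Lemma 9** *Let $(U,U')$ be independent of $(V,V')$, and suppose that $\|1+kU\|\le c$ and $\|1+kV\|\le c$. Put $\delta_1=\|U'-U\|$ and $\delta_2=\|V'-V\|$. Then*

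$$\|U'\oplus_kV'-U\oplus_kV\|\le c(\delta_1+\delta_2)+|k|\delta_1\delta_2.$$

**Proof** The difference is $(U'-U)(1+kV)+(V'-V)(1+kU)+k(U'-U)(V'-V)$. Each term is a product of independent factors. ∎

**Theorem 10** *Let $v$ be a node of $T$ with children $v_1,v_2$, and let $k=k_v$. For all $A\subseteq S_{v_1}$ and $B\subseteq S_{v_2}$,*

$$\|\Phi_{A\cup B}-\Phi_A\oplus_k\Phi_B\|\le12|A||B|\zeta.$$

**Proof** We work up the tree of $f$, in which $A$ and $B$ may be interleaved. For a node $u$ of $f$, let

$$\delta_u=\|\Phi_{(A\cup B)\cap L_u}-\Phi_{A\cap L_u}\oplus_k\Phi_{B\cap L_u}\|.$$

This is zero if $u$ is a leaf or if $L_u$ misses $A\cup B$. Consider any other node $u$, with children $u_1,u_2$, and put $\kappa=\kappa_u$. A variable of weight at least $\theta$ lies below $u$, so $|\kappa|\le2/\theta$ by Lemma 7. For $r=1,2$, let

$$A_r=A\cap L_{u_r},\quad B_r=B\cap L_{u_r},\quad\alpha_r=\Phi_{A_r},\quad\beta_r=\Phi_{B_r}.$$

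By Lemmas 7 and 9, the function $\Phi_{(A\cup B)\cap L_u}$ is within $\delta_{u_1}+\delta_{u_2}+(2/\theta)\delta_{u_1}\delta_{u_2}$ of

$$P=(\alpha_1\oplus_k\beta_1)\oplus_\kappa(\alpha_2\oplus_k\beta_2).$$

By Lemma 7, the function with which we must compare it is

$$Q=(\alpha_1\oplus_\kappa\alpha_2)\oplus_k(\beta_1\oplus_\kappa\beta_2).$$

On expanding, the terms of degrees one and three cancel, leaving

$$P-Q=(\kappa-k)\big(\alpha_1\beta_2+\alpha_2\beta_1-\kappa k\,\alpha_1\beta_2\alpha_2\beta_1\big).\tag{2}$$

The four functions in (2) are independent. Every $i\in A_1$ and $j\in B_2$ have $\kappa_{ij}=\kappa$, so Lemma 6 and condition 2 give

$$|\kappa-k|\,\|\alpha_1\|\|\beta_2\|\le\sum_{i\in A_1,\,j\in B_2}|\kappa_{ij}-k|\,w_iw_j\le|A_1||B_2|\zeta.$$

Likewise, $|\kappa-k|\,\|\alpha_2\|\|\beta_1\|\le|A_2||B_1|\zeta$. Using Lemma 7 once more,

$$|\kappa k|\,\|\alpha_2\|\|\beta_1\|\le\kappa^2\|\alpha_2\|\|\beta_1\|+|\kappa|\,|\kappa-k|\,\|\alpha_2\|\|\beta_1\|\le4+\frac{2n^2\zeta}{\theta}\le5.$$

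Hence $\|P-Q\|\le6c_u\zeta$, where $c_u=|A_1||B_2|+|A_2||B_1|$. It follows that

$$1+\frac{2\delta_u}{\theta}\le\Big(1+\frac{2\delta_{u_1}}{\theta}\Big)\Big(1+\frac{2\delta_{u_2}}{\theta}\Big)\exp\Big(\frac{12c_u\zeta}{\theta}\Big).$$

Each pair in $A\times B$ is counted by exactly one $c_u$. At the root, therefore, $1+2\delta/\theta\le\exp(12|A||B|\zeta/\theta)$. The exponent is less than one, and $e^y\le1+2y$ on $[0,1]$, so $\delta\le12|A||B|\zeta$. ∎

Put $\lambda=1/(4n)$.

**Corollary 11** *Let $v$ have children $v_1,v_2$, and put $A=S_{v_1}$, $B=S_{v_2}$ and $k=k_v$. Then*

$$\|\Phi_{S_v}-\Phi_A\oplus_k\Phi_B\|\le\theta/16,\qquad|k|\le3/\theta,$$

*and both $\|1+k\Phi_A\|$ and $\|1+k\Phi_B\|$ are at most $1+\lambda$.*

**Proof** The first bound follows from $|A||B|\le n^2/4$. For the second, take $i\in A$ and $j\in B$. Then $|k|\le|\kappa_{ij}|+\zeta/\theta^2\le3/\theta$.

Next, $\Phi_A\oplus_k\Phi_{\{j\}}-\Phi_A=\Phi_{\{j\}}(1+k\Phi_A)$. Theorem 10 and Lemma 6 give $w_j\|1+k\Phi_A\|\le w_j+12n\zeta$. Dividing by $w_j\ge\theta$ proves the bound for $A$, and the bound for $B$ is symmetric. ∎

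The sketch defines a real-valued read-once formula. At a leaf $i$, let $\Psi_i=\tilde a_i(x_i-p_i)/(p_i(1-p_i))$. At an internal node, let $\Psi_v=\Psi_{v_1}\oplus_{k_v}\Psi_{v_2}$. Every $\Psi_v$ has mean zero.

**Theorem 12** *For every node $v$ of $T$, we have $\|\Psi_v-\Phi_{S_v}\|\le12|S_v|^2\zeta\le\theta/4$.*

**Proof** At a leaf the norm is $2|\tilde a_i-a_i|\le2\zeta$. Suppose that the children of $v$ have $r$ and $s$ leaves and satisfy the bound. By Lemma 9, Corollary 11 and Theorem 10, the norm at $v$ is at most

$$12(1+\lambda)(r^2+s^2)\zeta+\frac3\theta\cdot144r^2s^2\zeta^2+12rs\zeta.$$

Since $r^2+s^2\le nrs$ and $rs\le n^2/4$, this is at most $12(r^2+s^2)\zeta+(3+3+12)rs\zeta$, which is at most $12(r+s)^2\zeta$. ∎

## 5. Reconstructing a formula from its moments

We first turn a sketch into a Boolean formula, and then show how to find a sketch. Finally, we show that the resulting error is controlled by a short list of numbers that depend only on the target and the distribution.

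### 5.1. Rounding a sketch

Continue with a fixed $\zeta$-sketch. For $i\in H$, the numbers $\tilde a_i$ and $a_i$ have the same sign. After replacing $x_i$ by its negation where this sign is negative, we may assume that $f$ is nondecreasing in every variable of $H$. This does not affect the functions $\Phi_S$ and $\Psi_v$.

A *$T$-formula at $v$* is obtained from the subtree of $T$ at $v$ by labeling each internal node with $\wedge$ or $\vee$, and each leaf $i$ with $0$, $1$ or $x_i$. Put $\gamma=4n\theta$. By Lemma 6 and Theorem 12,

$$\|f-\mathbb Ef-\Phi_H\|\le3n\theta\le\gamma,\qquad\|f-\mathbb Ef-\Psi_{\mathrm{root}}\|\le\gamma.\tag{3}$$

**Lemma 13** *For every node $v$ of $T$, there are a nondecreasing Boolean function $Z_v$ of $x_{S_v}$ and a function $Y_v$ of $Z_v$ such that $\|\Phi_{S_v}-Y_v\|\le2\gamma$.*

**Proof** Write $\Psi_{\mathrm{root}}=U+V\Psi_v$, where $U$ and $V$ depend only on variables outside $S_v$. Here $V$ is a product of independent factors $1+k\Psi_{v'}$, one for each sibling $v'$ of a node on the path from $v$ to the root. Hence $\mathbb EV=1$, and (3) gives

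$$\|f-\mathbb Ef-U-V\Psi_v\|\le\gamma\,\mathbb E|V|.$$

We can therefore fix the variables outside $S_v$ so that $V\ne0$ and the norm over the remaining variables is at most $\gamma|V|$. Then $(f-\mathbb Ef-U)/V$ takes values in a two-element set. It is within $\gamma$ of $\Psi_v$, and so within $2\gamma$ of $\Phi_{S_v}$.

Let $Z_v$ indicate that $\Phi_{S_v}$ exceeds the midpoint of the two values, and let $Y_v$ be the corresponding nearest value. ∎

Choosing one gate greedily at each node could lose a constant factor per level. We keep a list of formulas at each node instead. For a Boolean function $b$ of $x_{S_v}$ and a real number $t$, define

$$G_v(b,t)=\mathbb E[(\Phi_{S_v}-t)b],\qquad M_v(t)=\mathbb E(\Phi_{S_v}-t)_+.$$

Thus $M_v(t)$ is the maximum of $G_v(b,t)$ over all Boolean $b$.

**Definition 14** *A list of $T$-formulas at $v$ has **defect** at most $D$ if, for every real $t$, it contains a formula $b$ with $G_v(b,t)\ge M_v(t)-D$.*

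**Lemma 15** *Suppose that lists at the two children of $v$ each contain both constants, and have defects at most $D_1$ and $D_2$. Then the list of all formulas $b_1\wedge b_2$ and $b_1\vee b_2$ formed from them has defect at most $(1+\lambda)(D_1+D_2)+11\gamma$.*

**Proof** Use the notation of Corollary 11. Write $\Phi=\Phi_{S_v}$ and $\Phi'=\Phi_A\oplus_k\Phi_B$. Let $Z_1,Y_1$ and $Z_2,Y_2$ be given by Lemma 13 at the children.

We first find a good gate on the inputs $Z_1,Z_2$. Let $P_1$ and $P_2$ denote conditional expectation given $(Z_1,x_B)$ and given $(x_A,Z_2)$, respectively. Neither operator increases $\|\cdot\|$. The function $Y_1\oplus_k\Phi_B$ is fixed by $P_1$, and it is within $2\gamma(1+\lambda)+\theta/16\le5\gamma/2$ of $\Phi$. Hence $\|\Phi-P_1\Phi\|\le5\gamma$, and likewise for $P_2$. By independence,

$$W:=\mathbb E[\Phi\mid Z_1,Z_2]=P_1P_2\Phi,\qquad\text{so}\qquad\|\Phi-W\|\le10\gamma.$$

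For each value of $Z_2$, the function $P_2\Phi$ is nondecreasing in $x_A$. Harris's inequality then shows that $W$ is nondecreasing in $Z_1$. The same holds for $Z_2$. Fix $t$. The indicator of $W>t$ is thus $g(Z_1,Z_2)$ for a monotone Boolean function $g$ of two inputs, and

$$\mathbb E[(\Phi-t)g(Z_1,Z_2)]=\mathbb E(W-t)_+\ge M_v(t)-10\gamma.\tag{4}$$

We now replace $Z_1$ and $Z_2$ by members of the lists. Let $b$ be a Boolean function of $x_A$, let $c$ be a Boolean function of $x_B$, and put $\chi=g(1,c)-g(0,c)\in\{0,1\}$. Up to a term that does not depend on $b$, the quantity $\mathbb E[(\Phi'-t)g(b,c)]$ equals

$$\mu\,\mathbb E[\Phi_Ab]-\nu\,\mathbb Eb,\tag{5}$$

where $\mu=\mathbb E[(1+k\Phi_B)\chi]\le1+\lambda$ and $\nu=\mathbb E[(t-\Phi_B)\chi]$.

If $\mu>0$, then (5) is $\mu G_{v_1}(b,\nu/\mu)$. So $Z_1$ can be replaced by a member of the first list at a loss of at most $(1+\lambda)D_1$. If $\mu\le0$, we use $\mathbb E[\Phi_AZ_1]\ge0$, which follows from Harris's inequality. The value of (5) at $Z_1$ is then at most $\max\{0,-\nu\}$, and a constant attains this value.

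Apply this with $c=Z_2$ to obtain $b_1$. The symmetric argument, with $b_1$ held fixed, replaces $Z_2$ by a member $b_2$ of the second list. Passing from $\Phi$ to $\Phi'$ and back costs at most $\theta/8$. Together with (4), this gives

$$G_v(g(b_1,b_2),t)\ge M_v(t)-(1+\lambda)(D_1+D_2)-11\gamma.$$

Finally, $g(b_1,b_2)$ is one of $0,1,b_1,b_2,b_1\wedge b_2,b_1\vee b_2$. All six functions appear in the combined list, because both lists contain the constants. ∎

**Theorem 16** *Given a $\zeta$-sketch of $f$, one can compute in polynomial time a $T$-formula $g$ with $d(f,g)\le7000n^4\zeta$.*

**Proof** Associate with a $T$-formula $b$ at $v$ the point $(q,m)=(\mathbb Eb,\mathbb E[\Psi_vb])$. The constants have points $(0,0)$ and $(1,0)$. If formulas at the children have points $(q_1,m_1)$ and $(q_2,m_2)$, then their conjunction and disjunction have points

$$(q_1q_2,\ m')\qquad\text{and}\qquad(q_1+q_2-q_1q_2,\ m_1+m_2-m'),$$

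where $m'=m_1q_2+q_1m_2+k_vm_1m_2$. These expressions are affine in the point of each child. So all points have polynomial bit length and can be computed exactly. By Theorem 12, for every $t$,

$$|(m-tq)-G_v(b,t)|\le\theta/4.\tag{6}$$

*The lists.* At leaf $i$, use the list $\{0,1,x_i\}$, which has defect zero. At an internal node, form the combined list of Lemma 15. Let $\ell$ be the least concave function on $[0,1]$ that lies on or above all of its points. Keep one formula for each vertex of the graph of $\ell$; the two endpoints are the constants. Then delete interior vertices one at a time, for as long as this can be done while the piecewise linear interpolant of the remaining vertices stays at least $\ell-\gamma$.

*Their defects.* Trimming lowers the maximum of $m-tq$ by at most $\gamma$. By (6), it raises the defect by at most $2\gamma$. The defects therefore satisfy

$$D_v\le(1+\lambda)(D_{v_1}+D_{v_2})+13\gamma.$$

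Every list, before or after trimming, has defect at most $13n\gamma(1+\lambda)^n\le17n\gamma$.

*Their lengths.* Put $\Gamma=19n\gamma$. By the defect bound, (6) and Lemma 13, the maximum of $m-tq$ over the untrimmed list is within $\Gamma$ of $\mathbb E(Y_v-t)_+$ for every $t$. For $y\in[0,1]$, concavity gives $\ell(y)=\inf_t\big(\max(m-tq)+ty\big)$. Hence $|\ell-\ell_0|\le\Gamma$, where

$$\ell_0(y)=\inf_t\big(\mathbb E(Y_v-t)_++ty\big).$$

This infimum is attained at one of the at most two values of $Y_v$, so $\ell_0$ has at most two affine pieces. On each piece, $\ell-\ell_0$ is concave with values in $[-\Gamma,\Gamma]$. Its total variation on $[0,1]$ is thus at most $8\Gamma$.

Let $y_0<\dots<y_r$ be the first coordinates of the surviving vertices. For $0<j<r$, vertex $j$ cannot be deleted. So $\ell$ exceeds its chord on $[y_{j-1},y_{j+1}]$ by more than $\gamma$ somewhere. If $\ell_0$ is affine on that interval, then $\ell-\ell_0$ has variation more than $\gamma$ there. The intervals with $j$ odd have disjoint interiors, and $\ell_0$ is affine on all but at most one of them. Hence $\lfloor r/2\rfloor\le8\Gamma/\gamma+1$. Each trimmed list has fewer than $400n$ members, so the computation takes polynomial time.

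*The output.* At the root, output the formula $g$ that maximizes $m-(1/2-\tilde a_\emptyset)q$. Put $t=1/2-\mathbb Ef$. By (6) and condition 3, the objective is within $\theta/2$ of $G_{\mathrm{root}}(\cdot,t)$, so

$$G_{\mathrm{root}}(g,t)\ge M_{\mathrm{root}}(t)-17n\gamma-\theta.$$

Since $g$ depends only on $x_H$, we have $d(f,g)=\mathbb Ef-2G_{\mathrm{root}}(g,t)$. With $F=\mathbb E[f\mid x_H]$, (3) gives

$$\mathbb Ef-2M_{\mathrm{root}}(t)=\mathbb E\min\{F,1-F\}\le\|f-F\|\le\gamma.$$

Therefore $d(f,g)\le\gamma+34n\gamma+2\theta\le35n\gamma=7000n^4\zeta$. ∎

### 5.2. Finding a sketch

Put $K=350000\,n^4$. The target may now be constant.

**Theorem 17** *There is a deterministic polynomial-time algorithm, Reconstruct, that takes a rational $\tau>0$ and rationals $(\tilde a_S)_{|S|\le2}$ and outputs a read-once formula $g$. For every read-once $f$ with $|\tilde a_S-a_S(f)|\le\tau$ for all $|S|\le2$, the output satisfies $d(f,g)\le K\tau$.*

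**Proof** Set $\zeta=50\tau$, $\theta=50n^2\zeta$ and $H=\{i:|\tilde a_i|\ge\theta\}$. The inequalities in conditions 1 and 3 of Definition 8 then hold.

If $H$ is empty, output the constant nearest to $\tilde a_\emptyset$. By Lemma 6,

$$\min\{\mathbb Ef,1-\mathbb Ef\}\le\|f-\mathbb Ef\|\le\sum_iw_i,\tag{7}$$

so the error is at most $3n\theta+2\tau\le K\tau$.

Otherwise, for distinct $i,j\in H$, define the closed interval

$$J_{ij}=\{k:|\tilde a_{ij}-k\tilde a_i\tilde a_j|\le4\tau\}.$$

It contains $\kappa_{ij}$, because (1) and $\tau\le|a_i|$ give

$$|\tilde a_{ij}-\kappa_{ij}\tilde a_i\tilde a_j|\le\tau+|\kappa_{ij}|(|a_i|+|a_j|+\tau)\tau\le4\tau.$$

Also $w_i\le\frac52|\tilde a_i|$ for $i\in H$. So every $k\in J_{ij}$ satisfies $|\kappa_{ij}-k|\,w_iw_j\le\frac{25}4\cdot8\tau=\zeta$.

We build $T$ recursively, starting from $S=H$. If $|S|=1$, make a leaf. Otherwise, try as $k$ each left endpoint of an interval $J_{ij}$ with $i,j\in S$. Form the graph on $S$ in which $i$ and $j$ are adjacent when $k\notin J_{ij}$. On finding a disconnected graph, make a node labeled $k$, and recurse on one component and on its complement in $S$. Every pair separated at this node has $k\in J_{ij}$, so condition 2 holds.

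The search always succeeds. Indeed, the least common ancestor $u$ of $S$ in $f$ divides $S$ into two nonempty parts. The intervals of all pairs crossing this division contain $\kappa_u$. They therefore all contain the largest of their left endpoints, and this value of $k$ gives a disconnected graph.

We now have a $\zeta$-sketch, and Theorem 16 gives a formula of error at most $7000n^4\zeta=K\tau$. To ensure polynomial time on inputs that match no read-once formula, stop and output $0$ if the search fails or a trimmed list has more than $400n$ members. ∎

**Corollary 18** *Any two read-once formulas satisfy $\rho(g,h)\le d(g,h)\le2K\rho(g,h)$.*

**Proof** Run Reconstruct on the moments of $g$ with any rational $\tau>\rho(g,h)$. Its output is within $K\tau$ of both formulas. Let $\tau$ decrease to $\rho(g,h)$. ∎

### 5.3. Critical values

Halving the error in each round would identify the target in about $\log_2(1/\pi_{\min})$ rounds, where $\pi_{\min}=\min_x\pi(x)$. The next lemma lets us remove the dependence on $\pi$.

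The *critical values* of $f$ are $0$, the weights $w_i$, and the numbers $|\kappa_{ij}-\kappa_u|\,w_iw_j$, where $i,j$ are distinct variables of $f$ and $u$ is an internal node of $f$. At most $n^3$ of them are positive. Let $\sigma(s)$ be the largest critical value that is at most $s$.

**Lemma 19** *In Theorem 17, if $6K\tau\le s\le1$, then also $d(f,g)\le K\sigma(s)$.*

**Proof** Write $\sigma=\sigma(s)$. We may assume that $\sigma<\tau$. There is no critical value in $(\sigma,s]$, and $\sigma<\theta<3\theta\le s$. Hence $w_i\le\sigma$ for $i\notin H$, and $w_i>s$ for $i\in H$.

If $H$ is empty, then (7) shows that $f$ is within $n\sigma<1/2-\tau$ of a constant. Reconstruct outputs that constant, and we are done.

Otherwise, we relabel $T$. At a node $v$, let $i^*$ and $j^*$ be variables of largest weight below the two children, and put $k_v^*=\kappa_{i^*j^*}$. For every pair $i,j$ separated at $v$,

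$$|\kappa_{ij}-k_v^*|\,w_iw_j\le|\kappa_{ij}-k_v|\,w_iw_j+|k_v-k_v^*|\,w_{i^*}w_{j^*}\le2\zeta\le s.$$

The left side is a critical value, so it is at most $\sigma$. Thus the same tree, with the labels $k_v^*$ and the exact moments, is a $\zeta'$-sketch for every rational $\zeta'\in(\sigma,\tau]$. By Theorem 16, some $T$-formula $g'$ has $d(f,g')\le K\zeta'$. It suffices to prove that $g=g'$, since we may then let $\zeta'$ decrease to $\sigma$.

Both formulas are within $K\tau$ of $f$. With the variables oriented as in Section 5.1, both $a_i(g)$ and $a_i(g')$ are at least $w_i/2-K\tau>2K\tau$ for every $i\in H$. In particular, neither formula has a constant leaf.

If they differ, take a lowest node at which their gates differ. It computes $b_1\wedge b_2$ in one formula, say $g_\wedge$, and $b_1\vee b_2$ in the other, $g_\vee$. Let $x_i$ be a variable of $b_1$. It can affect $g_\wedge$ only when $b_2=1$, and it can affect $g_\vee$ only when $b_2=0$. Therefore

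$$d(g,g')\ge\mathbb E[(g_\wedge-g_\vee)(x_i-p_i)b_2]=a_i(g_\wedge)>2K\tau.$$

This contradicts $d(g,g')\le2K\tau$. ∎

## 6. The Refine learning algorithm

Let $h$ be a read-once hypothesis with error $\varepsilon=d(f,h)>0$. On a counterexample we have $f-h=1-2h$. Hence

$$a_S(f)=a_S(h)+\varepsilon\,\xi_S,\tag{8}$$

where $\xi_S\in[-1,1]$ is the mean of $(1-2h)\varphi_S$ on a random counterexample. The learner can compute $a_S(h)$ and estimate $\xi_S$, but it is not told $\varepsilon$. It tries a range of guesses and uses Corollary 18 to compare the results.

For a rational $\eta$ with $0<\eta\le1/(24K)$, the procedure $\mathrm{Probe}(h,\eta)$ is as follows. Here $C$ is a sufficiently large absolute constant.

1. Query $h$ a total of $N=\lceil C\eta^{-2}\log_2n\rceil$ times. Let $\tilde\xi_S$ be the average of $(1-2h)\varphi_S$ on the counterexamples.
2. For each *guess* $y\in\{1,(1-\eta),(1-\eta)^2,\dots\}$ with $y\ge\pi_{\min}$, run Reconstruct with $\tilde a_S=a_S(h)+y\tilde\xi_S$ and $\tau=2\eta y$. Call its output the *candidate* $g_y$.
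3. A candidate *passes* if it differs from $h$ on at least half of the $N$ counterexamples. The *score* $r(h)$ is the least value of $\rho(g_y,h)$ over the passing candidates, or $1$ if none passes.

There are $O(\eta^{-1}\log(1/\pi_{\min}))$ guesses, so the procedure takes polynomial time for the values of $\eta$ used below.

Call a probe of an incorrect $h$ *accurate* if two conditions hold. First, $|\tilde\xi_S-\xi_S|\le\eta$ for all $S$. Second, for every read-once $g$, the fraction of the counterexamples on which $g\ne h$ is within $1/4$ of its expectation. By Hoeffding's inequality, a probe is inaccurate with probability at most

$$2n^2e^{-N\eta^2/2}+2^{O(n\log n)}e^{-N/8}.$$

For any fixed $c$, a suitable $C$ makes this at most $n^{-c}$.

**Lemma 20** *Suppose that $\mathrm{Probe}(h,\eta)$ is accurate, and let $\varepsilon=d(f,h)>0$. Then some guess $y^*\in[\varepsilon,2\varepsilon]$ satisfies*

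$$d(f,g_{y^*})\le\min\{4K\eta\varepsilon,\ K\sigma(\varepsilon)\}.$$

*Moreover, $\varepsilon/(8K)\le r(h)\le2\varepsilon$.*

**Proof** Let $y^*$ be the smallest guess that is at least $\varepsilon$. Since $\varepsilon\ge\pi_{\min}$, we have $y^*-\varepsilon\le\eta y^*$ and $y^*\le2\varepsilon$. By (8), the moments supplied for this guess are accurate to within $2\eta y^*=\tau\le4\eta\varepsilon$. Also $6K\tau\le\varepsilon$. Theorem 17 and Lemma 19 give the first assertion.

In particular, $d(f,g_{y^*})\le\varepsilon/6$. So $g_{y^*}$ differs from $h$ on a random counterexample with probability at least $5/6$, and it passes. Thus $r(h)\le d(g_{y^*},h)\le2\varepsilon$.

Conversely, any passing candidate $g$ differs from $h$ on a random counterexample with probability at least $1/4$. Then $d(g,h)\ge\varepsilon/4$, and Corollary 18 gives $\rho(g,h)\ge\varepsilon/(8K)$. ∎

The **Refine algorithm** starts with $h=0$ and halts as soon as any query is answered "yes". One *round* consists of three steps.

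1. Run $\mathrm{Probe}(h,1/(128K^2))$, and keep the candidates $g_y$ with $r(h)/2\le y\le16K\,r(h)$.
2. Run $\mathrm{Probe}(g,1/(24K))$ for each kept candidate $g$.
3. Replace $h$ by a kept candidate of least score, if there is one.

Put $R_0=\lceil\log_2(16K^2)\rceil+2$. A *run* consists of $n^3R_0+1$ rounds. If a run ends without the answer "yes", the algorithm begins a new run from $h=0$.

**Theorem 21** *Let $\pi$ be a known product distribution on $\{0,1\}^n$ with rational means in $(0,1)$. The Refine algorithm exactly identifies every read-once target using only proper equivalence queries with random counterexamples from $\pi$. It makes an expected $O(n^{19}\log^3n)$ queries, with a constant independent of $\pi$. Its expected running time is polynomial in $n$ and the bit length of the means.*

**Proof** Every query is either $0$ or an output of Reconstruct, so the queries are proper.

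The guesses kept in a round lie within a factor of $32K$ of each other, so there are $O(K^2\log n)$ of them. The first probe makes $O(K^4\log n)$ queries, and each later probe makes $O(K^2\log n)$. A run therefore makes $O(n^3K^4\log^3n)=O(n^{19}\log^3n)$ queries and takes polynomial time. The number of probes in a run is bounded by a polynomial in $n$ that does not depend on $C$. Choose $C$ so that a run contains an inaccurate probe with probability at most $1/2$.

Suppose that a run contains no inaccurate probe and never receives "yes". Consider a round that begins with error $\varepsilon$ and ends with a hypothesis $h'$ of error $\varepsilon'$. By Lemma 20,

$$r(h)/2\le\varepsilon\le y^*\le2\varepsilon\le16K\,r(h),$$

so $g_{y^*}$ is kept. Applying the lemma to the later probes, and then again to the first, gives

$$\varepsilon'\le8K\,r(h')\le8K\,r(g_{y^*})\le16K\,d(f,g_{y^*})\le\min\{\varepsilon/2,\ 16K^2\sigma(\varepsilon)\}.\tag{9}$$

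The formula $h'$ was queried and rejected, so $\varepsilon'>0$. Hence $\sigma(\varepsilon)>0$ at the start of every round.

On the other hand, (9) shows that $R_0$ consecutive rounds take the error from $\varepsilon$ to less than $\sigma(\varepsilon)$. So $\sigma$ strictly decreases every $R_0$ rounds. There are at most $n^3$ positive critical values, so $\sigma=0$ at the start of the last round. This is a contradiction.

Each run thus succeeds with probability at least $1/2$, and the expected number of runs is at most two. ∎

The same argument shows that $\lceil\log_2(1/\delta)\rceil$ runs suffice with probability at least $1-\delta$. The learner itself is deterministic.

The theorem also applies to the prediction model of Haussler, Littlestone and Warmuth (1994), where it gives a bound that does not grow with the number of trials.

**Corollary 22** *Let $\pi$ be as in Theorem 21, and let an infinite sequence of independent examples from $\pi$ be labeled by a read-once formula. There is an online predictor that uses read-once hypotheses and polynomial time per example, and makes an expected $O(n^{19}\log^3n)$ mistakes in total.*

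**Proof** Predict with the current query of the Refine algorithm until it makes a mistake, and return that example as the counterexample. The example is distributed as in Definition 2. Each mistake answers one query, and a correct hypothesis makes no further mistakes. ∎

## 7. Discussion

Random counterexamples from a known product distribution make read-once formulas exactly learnable in expected polynomial time with proper equivalence queries alone. This is impossible with adversarial counterexamples (Angluin, Hellerstein and Karpinski, 1993). By Theorem 4, random examples and membership queries cannot take the place of the counterexamples. By Theorem 5, the result does not extend to all known Markov chain distributions if factoring Blum integers is hard.

The degree of our polynomial is large, and we have not tried to optimize it. With unlimited computation, an expected $O(n\log n)$ queries suffice by the theorem of Angluin and Dohrn (2017). How close to this can an efficient learner come?

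Our algorithm uses the exact means $p_i$ to compute the moments of its hypothesis in (8). We do not know whether efficient exact learning remains possible when the product distribution is unknown. We also leave open whether Theorem 17 has a counterpart for read-once formulas over other monotone gates, such as majority, using moments of higher constant degree.
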